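# Tight composition law for Hamming-weight probability oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of composition for the Hamming-weight oracles that Shin and Jeong used in their study of Shannon entropy estimation. Such an oracle prepares a uniform superposition of the entries of an $n\times k$ Boolean matrix. Let $g$ be any nonconstant partial Boolean function on $n$ bits, and let $k$ exceed a threshold of order $\log\log n$. We prove that evaluating $g$ on the parities of the row weights takes $\Theta(k\sqrt n\,\mathrm{Del}(g))$ queries, where $\mathrm{Del}$ is a new adversary quantity. If composition were multiplicative, $\mathrm{Del}(g)$ would have the order of the quantum query complexity $Q(g)$. We show that it is always $\Omega(\sqrt{Q(g)})$, that every symmetric function attains this square root, and that a pointer-chasing function attains $Q(g)$. As a consequence, Hamming-weight oracles with rows of polylogarithmic length allow entropy estimation within error $\epsilon$ using $\tilde O(\sqrt{n/\epsilon})$ queries.

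## I. Introduction

**Table I. Query bounds for evaluating $g$ on the row parities of a Hamming-weight oracle, for $k\ge k_0(n)=\Theta(\log\log n)$.**

| Reference | Outer function | Complexity | Method |
|---|---|---|---|
| **This paper** | any | $\Theta(k\sqrt n\,\mathrm{Del}(g))$ | Deletion adversary |
| **This paper** | any | $\Omega(k\sqrt{nQ(g)})$ | Lifting the adversary bound |
| **This paper** | symmetric | $\Theta(k\sqrt{nQ(g)})$ | Commutator estimate |
| **This paper** | pointer chasing | $\Theta(k\sqrt n\,Q(g))$ | Lifting the parallel adversary |
| Nesting, as in [1] | any | $\tilde O(k\sqrt n\,Q(g))$ | One row per outer query |

Quantum algorithms for properties of a probability distribution are usually built in two layers. An inner routine learns something about one probability, and an outer routine calls it in superposition. Shin and Jeong [1] place singular value separation inside amplitude estimation and estimate the Shannon entropy with $\tilde O(\sqrt n/\epsilon)$ queries, improving on Gilyén and Li [2]. Later algorithms balance the two layers across scales [3, 4], but within one scale they still multiply the two costs.

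To argue that the product is necessary, Ref. [1] encodes probabilities as Hamming weights and invokes the multiplicativity of quantum query complexity under composition. That theorem [5, 6] concerns oracles that answer at a chosen position. A probability oracle only supplies a superposition over all positions. In this paper we find the composition law that holds for these oracles.

**Definition 1 (Hamming-weight oracle).** Let $x\in\{0,1\}^{n\times k}$ have rows $x^{(1)},\dots,x^{(n)}$. A Hamming-weight oracle for $x$ is any unitary $O$ with
$$O|0\rangle=|\psi_x\rangle=\frac1{\sqrt{nk}}\sum_{i,j}|i,j,x^{(i)}_j\rangle,$$
where $|0\rangle$ is orthogonal to all triples. An algorithm may use controlled $O$ and $O^\dagger$, and must work for every such $O$.

Label a triple by $i$ if its bit is $1$, and by $n+1$ otherwise. This gives the probability oracle of [1] for the distribution
$$q_i=\frac{|x^{(i)}|}{nk}\quad(i\le n),\qquad q_{n+1}=1-\sum_{i\le n}q_i .$$

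The composition step in [1] does not hold as written. The hard inputs there have $k=\Theta(1/\epsilon)$ and total weight $tn$ for a known constant $t$. The proof asserts that estimating the entropy of $p_i=|x^{(i)}|/(tn)$ to constant error needs $\Omega(k\sqrt n)$ queries. However, the bit equals $1$ with the known probability $t/k$, so exact amplitude amplification gives an oracle for $p$ with $O(\sqrt k)$ queries. The algorithm of [2] then uses $\tilde O(\sqrt{nk})$ queries in total. This observation does not affect the algorithm of [1].

We study the general question behind both of their bounds. Let $g$ be a partial Boolean function on $n$ bits, let $h:\{0,1\}^k\to\{0,1\}$, and put
$$(g\circ h)(x)=g\big(h(x^{(1)}),\dots,h(x^{(n)})\big).$$
Both functions are nonconstant throughout. Reading one entry of $x$ is a singular value separation between the amplitudes $0$ and $1/\sqrt{nk}$. Reading a whole row costs $O(k\sqrt n)$ queries, so nesting gives $\tilde O(k\sqrt n\,Q(g))$. We ask how far this can be improved.

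Write $Q_{\rm pr}$ for bounded-error query complexity with a Hamming-weight oracle. We compare it with two other models.

- For $Q_{\rm list}$, the input is an unsorted list of triples $(i,j,x_j^{(i)})$ with standard query access. Its length is any fixed $N\ge 8nk\ln(15nk)$, and each of the $nk$ triples of $x$ occurs at least $N/(2nk)$ times.
- For $Q_{\rm wild}$, a query proposes values for any set of entries of $x$ and learns whether all of them are correct. These are the wildcard queries of [7].

Let $k_0(n)=4\lceil\log_2\log_2(10^6n)\rceil+2$. The quantity $\mathrm{Del}(g)$, given in Definition 2, depends only on $g$.

**Theorem 1 (Main Theorem).** For every $g$ and every $k\ge k_0(n)$, the function $G=g\circ\mathrm{XOR}_k$ satisfies
$$Q_{\rm pr}(G),\quad Q_{\rm list}(G),\quad \sqrt{nk}\,Q_{\rm wild}(G)\ =\ \Theta\big(k\sqrt n\,\mathrm{Del}(g)\big).$$
The constants are universal. The upper bounds hold for every $k$ and every inner function $h$.

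**Theorem 2 (Square-root law).** For every $g$,
$$\Omega\big(\sqrt{Q(g)}\big)\le \mathrm{Del}(g)\le O\big(\min\{Q(g),\sqrt n\}\big).$$
If the domain and the value of $g$ depend only on the Hamming weight, then $\mathrm{Del}(g)=\Theta(\sqrt{Q(g)})$. There is also a family of partial functions with $\mathrm{Del}(g)=\Theta(Q(g))=\Theta(n^{1/9})$.

Thus the outer cost can fall to its square root and never further. For instance, search over the row parities costs $\Theta(kn^{3/4})$. Majority with relative gap $\epsilon\ge1/n$ costs $\Theta(k\sqrt{n/\epsilon})$. The two theorems also show what short Hamming-weight encodings can prove about entropy.

**Corollary 1.** With a Hamming-weight oracle, $H(q)$ can be estimated within additive error $\epsilon$ using $\tilde O(k^{5/2}\sqrt{n/\epsilon})$ queries. For large $n$, $k=k_0(n)$ and $n^{-0.49}\le\epsilon\le n^{-0.01}$, this task needs $\tilde\Omega(\sqrt{n/\epsilon})$ queries.

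Several earlier methods are close to ours. Sample-to-query lifting [8] gives $\Omega(\sqrt{n/(\epsilon\log n)}+\log n/\epsilon)$ for entropy with general probability oracles [9]. For our oracles it cannot exceed $\tilde O(\sqrt{nk})$, because $\tilde O(nk)$ samples reveal $x$. The closest general technique is the amplification of approximate degree by Bun and Thaler [10], refined by Bun, Kothari and Thaler [11]. It gives the exponent $1/2$ for entropy and $3/4$ for surjectivity, but it sees the outer function only through its approximate degree, which can be much smaller than $Q(g)$. Moment matching has recently been used for quantum lower bounds in [12, 13]. Gilani, Wang, Wu and Zhou [14] asked how shuffling an input changes its query complexity and proved separations. We know of no earlier characterization that covers every outer function.

Our proofs also use ideas from elsewhere. Families indexed by sets, tapered linearly in the size of the set, come from dual learning graphs [15, 16]. The repeated square roots in Section IV B mirror those in work on $k$-distinctness and multicollisions [17, 18, 19]. Proving wildcard upper bounds from the primal adversary program follows [20].

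Section II recalls the adversary method and defines $\mathrm{Del}$. Sections III and IV prove the upper and lower bounds, and Section V lists open questions. The Appendix treats pointer chasing, entropy, and the need for rows of length $\Omega(\log\log n)$.

## II. Preliminaries

### A. The adversary method

An *adversary matrix* for a partial Boolean function $F$ is a Hermitian matrix indexed by its domain that vanishes whenever $F(y)=F(y')$. Norms of matrices are operator norms, and $\circ$ between matrices is the entrywise product. Put
$$\Delta_i[y,y']=\mathbf 1[y_i\ne y_i'],\qquad E_S[y,y']=\mathbf 1[y_S=y'_S].$$
Entrywise multiplication by $E_S$ keeps diagonal blocks, so it does not increase the norm.

**Lemma 1 (Refs. [5, 6]).** Let $\mathrm{Adv}(F)$ be the largest norm of an adversary matrix with $\|\Gamma\circ\Delta_i\|\le1$ for all $i$. Then $Q(F)=\Theta(\mathrm{Adv}(F))$. For Boolean-valued functions $F_1,\dots,F_m$,
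$$Q\big(F(F_1,\dots,F_m)\big)=O\big(Q(F)\max_jQ(F_j)\big).$$

The last bound also holds when the $F_j$ share their input, since this only restricts the domain. For $g$ on $n$ bits, $1\le\mathrm{Adv}(g)\le n$. We use three further standard facts.

1. Lemma 1, applied to the string of all wildcard answers, gives $Q_{\rm wild}(G)=\Theta(\mathrm{Adv}_{\rm wild}(G))$. Here $\mathrm{Adv}_{\rm wild}(G)$ is the largest norm of an adversary matrix $\Lambda$ such that
$$\|(I-P)\Lambda P\|\le1\tag{1}$$
whenever $P$ projects onto the inputs in a subcube.
2. The number of rounds needed with $r$ parallel queries per round is $\Theta(\mathrm{Adv}_r(g))$. Here the constraint is $\|\Gamma-\Gamma\circ E_S\|\le1$ for all $|S|\le r$ [21].
3. If a symmetric $g$ takes different values on the weights $a<b$, then $\mathrm{Adv}(g)\ge\sqrt{b(n-a)}/(b-a)$ [22].

**Lemma 2 (Ref. [23], Theorem 2, with the duality of Ref. [24]).** Up to a constant factor, $Q_{\rm pr}(G)$ is the largest norm of an adversary matrix $\Lambda$ for which
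$$C_\Lambda=\sum_{x,x'}\Lambda[x,x']\,|x\rangle\langle x'|\otimes\big(|\psi_x\rangle-|\psi_{x'}\rangle\big)$$
has norm at most $1$.

**Lemma 3 (Ref. [25]).** Let $\alpha_y,\beta_{y'}$ be real numbers with $|\alpha_y-\beta_{y'}|\ge\delta$ for all $y,y'$. Dividing each entry $(y,y')$ of a matrix by $\alpha_y-\beta_{y'}$ multiplies its norm by at most $\pi/(2\delta)$.

### B. The deletion adversary

**Definition 2 (Deletion adversary).** Let $(\Gamma_S)_{S\subseteq[n]}$ be adversary matrices for $g$, and write $D_{S,i}=\Gamma_S-\Gamma_{S\setminus i}$. The family is *feasible* if every $S$ satisfies

- (a) $\Gamma_S[y,y']=0$ unless $y_S=y'_S$;
- (b) $\sum_{i\in S}D_{S,i}^2\preceq I$;
- (c) $\|\Gamma_S\|\le\|\Gamma_\emptyset\|$.

We define $\mathrm{Del}(g)$ as the maximum of $\|\Gamma_\emptyset\|$ over feasible families.

One may think of $S$ as the rows already read. The ordinary adversary bound limits each $D_{S,i}$ separately, whereas (b) limits all deletions together. This reflects the fact that a single search with a probability oracle checks every stored row at once.

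**Lemma 4.** For a feasible family, let $\bar\Gamma(\rho)=\mathbb E\,\Gamma_S$, where $S$ contains each index independently with probability $\rho$. Then
$$\|\bar\Gamma(\rho)-\Gamma_\emptyset\|\le2\sqrt{n\rho}.$$
Moreover, $\mathrm{Del}(g)\le\min\{\mathrm{Adv}(g),2\sqrt n\}$.

*Proof.* By (b) and Cauchy–Schwarz, $\|\sum_{i\in S}D_{S,i}\|\le\sqrt{|S|}$. Hence the derivative $\bar\Gamma'(\rho)=\rho^{-1}\mathbb E\sum_{i\in S}D_{S,i}$ has norm at most $\sqrt{n/\rho}$. Integration gives the first claim. Since $\Gamma_{[n]}=0$, the case $\rho=1$ gives $\mathrm{Del}(g)\le2\sqrt n$.

By (a), $\Gamma_\emptyset\circ\Delta_i=-D_{\{i\},i}\circ\Delta_i$. This is the off-diagonal part of a $2\times2$ block matrix of norm at most $1$, so its norm is at most $1$. Thus $\|\Gamma_\emptyset\|\le\mathrm{Adv}(g)$. ∎

## III. Upper bound

### A. Reduction to wildcard queries

**Lemma 5.** For every nonconstant $G$, both $Q_{\rm pr}(G)$ and $Q_{\rm list}(G)$ are $O(\sqrt{nk}\,Q_{\rm wild}(G))$.

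*Proof.* Let $\|C_\Lambda\|\le1$, and let $P$ project onto a subcube. For each $x$ outside the subcube, choose a triple $t_x$ of $x$ that violates it. For $x'$ inside the subcube,
$$\langle t_x|\psi_x\rangle-\langle t_x|\psi_{x'}\rangle=1/\sqrt{nk}.$$
So the contraction $R=\sum_{x\text{ outside}}|x\rangle\langle x|\otimes\langle t_x|$ satisfies $(I-P)\Lambda P=\sqrt{nk}\,RC_\Lambda P$. Thus $\Lambda/\sqrt{nk}$ obeys (1), and Lemma 2 gives the first bound.

In a list, a false wildcard guess is contradicted by at least a $1/(2nk)$ fraction of the positions. Grover search therefore answers the guess with $O(\sqrt{nk})$ queries, and Lemma 1 gives the second bound. ∎

### B. From wildcard queries to the deletion adversary

**Theorem 3 (Upper bound).** For all $g$, $k$ and $h$,
$$\mathrm{Adv}_{\rm wild}(g\circ h)\le\sqrt{8k}\,\mathrm{Del}(g).$$

*Proof.* We attach to each row a superposition of partial copies of that row. We then express the effect of deleting it through copies with one wrong bit.

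For $a,a'\in\{0,1\}^k$, let $s_m$ be the probability that $a_J=a'_J$ for a uniform $m$-subset $J\subseteq[k]$. Revealing $J$ in random order shows that
$$s_{m-1}-s_m=\frac1m\Pr_{|J|=m}\big[a_J\text{ and }a'_J\text{ differ in exactly one place}\big].\tag{2}$$
Set
$$\kappa=\sum_{m=1}^km^{-1/2}\le2\sqrt k,\qquad \omega_m=\frac1{\kappa\sqrt m},\qquad c_m(b,b')=1-\mathbf 1[b=b']\sum_{l<m}\omega_l ,$$
so that $\sum_m\omega_m=1$ and $0\le c_m\le1$. Define
$$|v_a\rangle=|h(a)\rangle\sum_{m=1}^k\sqrt{\frac{\omega_m}{\binom km}}\sum_{|J|=m}|J,a_J\rangle,$$
$$|w_a\rangle=\sum_{b\in\{0,1\}}|b\rangle\sum_{m=1}^k\frac{c_m(h(a),b)}{m\sqrt{\omega_m\binom km}}\sum_{|J|=m}\sum_{j\in J}|J,(a\oplus e_j)_J\rangle .$$
Then $\|v_a\|=1$ and $\|w_a\|^2\le2\sum_m1/(m\omega_m)=2\kappa^2\le8k$. Also,
$$\langle v_a|v_{a'}\rangle=\mathbf 1[h(a)=h(a')]\sum_m\omega_ms_m.$$
Using (2), we obtain
$$\langle w_a|v_{a'}\rangle=\sum_mc_m\big(h(a),h(a')\big)(s_{m-1}-s_m)=1-\langle v_a|v_{a'}\rangle.\tag{3}$$
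For $a\ne a'$, the last step is summation by parts with $s_0=1$ and $s_k=0$. For $a=a'$, both sides vanish.

Let $\Lambda$ attain $\mathrm{Adv}_{\rm wild}(g\circ h)$. Define the isometry $V_S$ and the matrix $\Lambda_S$ by
$$V_S|x\rangle=|x\rangle\otimes\bigotimes_{i\in S}|v_{x^{(i)}}\rangle,\qquad \Lambda_S=V_S^\dagger(\Lambda\otimes I)V_S .$$
Let $U_{S,i}$ be $V_S$ with $w$ in place of $v$ in factor $i$. Then $\|U_{S,i}\|^2\le8k$, and (3) gives
$$\Lambda_{S\setminus i}-\Lambda_S=U_{S,i}^\dagger(\Lambda\otimes I)V_S .$$

A basis state of the added registers specifies a partial assignment to each row in $S$, and hence a subcube. Let $\Pi_0$ project onto the basis states in which $x$ agrees with all these assignments. Let $\Pi_i$ project onto those in which $x$ disagrees only in row $i$. These projectors are mutually orthogonal. We have $\Pi_0V_S=V_S$ and $\Pi_iU_{S,i}=U_{S,i}$. For every vector $f$, applying (1) to each subcube therefore gives
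$$\sum_{i\in S}\|(\Lambda_{S\setminus i}-\Lambda_S)f\|^2\le8k\,\|(I-\Pi_0)(\Lambda\otimes I)\Pi_0V_Sf\|^2\le8k\|f\|^2.\tag{4}$$

It remains to pass from inputs $x$ to inputs $y$ of $g$. Take a unit eigenvector of $\Lambda$ whose eigenvalue has modulus $\|\Lambda\|$. Write it as $\sum_y\alpha_y\xi_y$, where $\xi_y$ is a unit vector supported on the inputs with $h(x^{(i)})=y_i$ for all $i$. The map $X:|y\rangle\mapsto\xi_y$ is an isometry. Put
$$\Gamma_S=X^\dagger\Lambda_SX/\sqrt{8k}.$$
These are adversary matrices for $g$. Condition (a) holds because $v_a\perp v_{a'}$ when $h(a)\ne h(a')$. Condition (b) follows from (4). Finally, $\|\Gamma_S\|\le\|\Lambda\|/\sqrt{8k}=\|\Gamma_\emptyset\|$, which gives (c) and the theorem. ∎

### C. Symmetric outer functions

**Lemma 6.** If $g$ is symmetric, then $\mathrm{Del}(g)\le40\sqrt{\mathrm{Adv}(g)}$.

*Proof.* Fix a feasible family. Put $A=\mathrm{Adv}(g)$, $\rho=A/n$ and $\bar\Gamma=\bar\Gamma(\rho)$. Let $Y_i$ be the diagonal matrix with entries $y_i$, and let $Y=\sum_iY_i$. By (a), $Y_i$ commutes with $\Gamma_S$ when $i\in S$. Hence
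$$[Y_i,\bar\Gamma]=\frac{1-\rho}\rho\,\mathbb E\big[\mathbf 1_{i\in S}\,[Y_i,\Gamma_{S\setminus i}]\big]=\frac{1-\rho}\rho\,\mathbb E\big[\mathbf 1_{i\in S}\,[D_{S,i},Y_i]\big].$$
Summing over $i$ gives
$$[Y,\bar\Gamma]=B^\dagger-B,\qquad B=\frac{1-\rho}\rho\,\mathbb E\sum_{i\in S}Y_iD_{S,i}.$$
By (b) and Cauchy–Schwarz, $|\langle f',Bf\rangle|\le\rho^{-1/2}\|\sqrt Yf'\|\,\|f\|$. So $B=\sqrt YC$ for some $C$ with $\|C\|\le\rho^{-1/2}$. For inputs of different weights $a=|y|$ and $b=|y'|$, it follows that
$$\bar\Gamma[y,y']=\frac{(C^\dagger-C)[y,y']}{2(\sqrt a-\sqrt b)}-\frac{(C^\dagger+C)[y,y']}{2(\sqrt a+\sqrt b)}.$$
By Lemma 3, a submatrix of $\bar\Gamma$ on which $|\sqrt a-\sqrt b|\ge\delta$ has norm at most $\pi/(\delta\sqrt\rho)$. Replacing $Y_i$ by $I-Y_i$ gives the same bound when $|\sqrt{n-a}-\sqrt{n-b}|\ge\delta$.

Take $\delta=\sqrt n/(3A)$, and let $a<b$ be weights on which $g$ differs. If $a\le n/2$, fact 3 gives
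$$\sqrt b-\sqrt a\ge\frac{b-a}{2\sqrt b}\ge\frac{\sqrt{n-a}}{2A}\ge\delta .$$
If $a>n/2$, it similarly gives $\sqrt{n-a}-\sqrt{n-b}\ge\sqrt b/(2A)\ge\delta$.

Split the $g^{-1}(0)\times g^{-1}(1)$ block of $\bar\Gamma$ into four submatrices, according to whether each weight exceeds $n/2$. Each has norm at most $3\pi\sqrt A$. Lemma 4 now yields $\|\Gamma_\emptyset\|\le(12\pi+2)\sqrt A\le40\sqrt A$. ∎

## IV. Lower bound

### A. Constructing feasible families

**Lemma 7.** For every $g$ and every integer $r\ge1$,
$$\mathrm{Del}(g)\ge\sqrt{\mathrm{Adv}(g)/8},\qquad \mathrm{Del}(g)\ge\tfrac12\min\{\mathrm{Adv}_r(g),\sqrt r\}.$$

*Proof.* Given an adversary matrix $\Gamma$ of norm $A$ and numbers $c,t>0$, set
$$\Gamma_S=c\,\tau(|S|)\,\Gamma\circ E_S,\qquad \tau(s)=\max\{0,1-s/t\}.$$
Conditions (a) and (c) hold. With $F_i=\Gamma\circ\Delta_i\circ E_{S\setminus i}$, we have
$$D_{S,i}=-c\,\tau(|S|)F_i+c\,\big(\tau(|S|)-\tau(|S|-1)\big)\,\Gamma\circ E_{S\setminus i}.$$
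This vanishes unless $|S|<t+1$, and its second term has norm at most $cA/t$.

For the first bound, let $\Gamma$ attain $\mathrm{Adv}(g)$ and take $t=A$. Then $\|D_{S,i}\|\le2c$, and only sets with $|S|\le2A$ matter. So $c=1/\sqrt{8A}$ ensures (b).

For the second bound, let $\Gamma$ attain $\mathrm{Adv}_r(g)$ and take $t=r$. Let $|S|\le r$, and let $P_\beta$ project onto the inputs with $y_S=\beta$. Then
$$\sum_{i\in S}F_i^2=\sum_\beta\sum_{i\in S}P_\beta\Gamma P_{\beta\oplus e_i}\Gamma P_\beta\preceq\sum_\beta P_\beta\Gamma(I-P_\beta)\Gamma P_\beta\preceq I,$$
because $(I-P_\beta)\Gamma P_\beta$ is a submatrix of $\Gamma-\Gamma\circ E_S$. By the triangle inequality, $c=1/(1+A/\sqrt r)$ ensures (b). In both cases $\mathrm{Del}(g)\ge cA$. ∎

### B. Lifting to probability oracles

The following bound applies to any encoding with matching moments.

**Theorem 4 (Lower bound).** Let $L_0=\lceil\log_2\log_2(10^6n)\rceil$ and let $L\ge2L_0$ be an integer. Let $\mu_0,\mu_1$ be finitely supported distributions on unit vectors of $\mathbb R^d$ whose moments agree up to degree $2L+1$. For $y$ in the domain of $g$, draw $u_i\sim\mu_{y_i}$ independently, and put
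$$|\psi\rangle=\frac1{\sqrt n}\sum_i|i\rangle|u_i\rangle,\qquad O=I-\big(|\psi\rangle-|0\rangle\big)\big(\langle\psi|-\langle0|\big),$$
where $|0\rangle$ is an additional basis vector. Suppose an algorithm with controlled access to $O$ outputs $g(y)$ with probability at least $3/5$ for every $y$. Then it makes at least $L\sqrt n\,\mathrm{Del}(g)/3600$ queries.

*Proof.* Note that $O=O^\dagger$ is unitary and $O|0\rangle=|\psi\rangle$. Fix an optimal feasible family and write $W=\mathrm{Del}(g)$. We will treat row $i$ as read with a probability that grows with the degree of the algorithm's state in $u_i$.

*Step 1: the reading probabilities.* Put $\gamma=6/L\le1$, and define
$$\theta_0=10^{-6}/n,\qquad \theta_{m+1}=\min\{1,\theta_m+\gamma\sqrt{\theta_m}\}.$$
The sequence is nondecreasing, so
$$(\theta_{m\pm1}-\theta_m)^2\le\gamma^2\theta_m.\tag{5}$$
Until the cap is reached, $t_m=\theta_m/\gamma^2$ obeys $t_{m+1}=t_m+\sqrt{t_m}$. Since $t_{m+1}\ge\sqrt{t_m}$, we get $t_{L_0}\ge\theta_0^{2^{-L_0}}\ge1/2$. After that, $\sqrt{t_m}$ grows by at least $1/3$ per step, and at least $L/2=3/\gamma$ steps remain. Hence $\theta_L=\theta_{L+1}=1$.

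*Step 2: levels.* For $m\le L$, let $\mathcal E^b_m\subseteq L^2(\mu_b)$ consist of the polynomials of degree at most $m$ that are orthogonal to those of lower degree. Let $\mathcal E^b_{L+1}$ be the orthogonal complement of all these spaces.

Since the moments agree, sending a polynomial to itself identifies $\mathcal E_m^0$ isometrically with $\mathcal E_m^1$ for $m\le L$. Multiplication by a coordinate of $u$ is self-adjoint and raises degree by at most one, so it changes the level by at most one. Its matrix elements between levels at most $L$ do not depend on $b$.

The input register is the space of functions of $(y,u_1,\dots,u_n)$:
$$\mathcal I=\bigoplus_y\bigotimes_iL^2(\mu_{y_i})=\bigoplus_{\ell\in\{0,\dots,L+1\}^n}\mathcal I_\ell,\qquad \mathcal I_\ell=\bigoplus_y\bigotimes_i\mathcal E^{y_i}_{\ell_i}.$$
Let $\mathrm{top}(\ell)=\{i:\ell_i=L+1\}$. Consider a matrix indexed by $y,y'$ that vanishes unless $y$ and $y'$ agree on $\mathrm{top}(\ell)$. It acts on $\mathcal I_\ell$ through the index $y$, and as the identity on the tensor factors. This action preserves products and adjoints, and hence operator inequalities.

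*Step 3: the progress operator.* Let $\bar\Gamma_\ell=\mathbb E\,\Gamma_S$, where $S$ contains each $i$ independently with probability $\theta_{\ell_i}$. Every such $S$ contains $\mathrm{top}(\ell)$, so by (a) the matrix $\bar\Gamma_\ell$ acts on $\mathcal I_\ell$. Set $\tilde\Gamma=\bigoplus_\ell\bar\Gamma_\ell$, acting as the identity on all other registers. By (c), $\|\tilde\Gamma\|\le W$.

*Step 4: one query.* Let $M_i:\mathcal I\to\mathcal I\otimes\mathbb C^d$ be multiplication by the vector $u_i$. This is an isometry. Write $M_i=M_i^{-1}+M_i^0+M_i^{+1}$, where the superscript $\sigma$ is the change in $\ell_i$. Each part is a direct sum of blocks of $M_i$, so its norm is at most $1$.

Fix $f\in\mathcal I_\ell$. Suppose first that one of $\ell_i,\ell_i+\sigma$ equals $L+1$. Both reading probabilities are then $1$, so $\bar\Gamma_{\ell+\sigma e_i}=\bar\Gamma_\ell$, and this matrix preserves $y_i$. Since $M_i^\sigma$ depends on $y$ only through $y_i$, we get $[\tilde\Gamma,M_i^\sigma]f=0$.

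Otherwise both levels are at most $L$, and $M_i^\sigma$ does not depend on $y$. Then
$$[\tilde\Gamma,M_i^\sigma]f=M_i^\sigma(\bar\Gamma_{\ell+\sigma e_i}-\bar\Gamma_\ell)f=(\theta_{\ell_i+\sigma}-\theta_{\ell_i})\,M_i^\sigma\,\mathbb E[D_{S,i}\mid i\in S]\,f .$$
This is zero for $\sigma=0$. For $\sigma=\pm1$, inequality (5), convexity and (b) give
$$\sum_i\|[\tilde\Gamma,M_i^\sigma]f\|^2\le\gamma^2\,\mathbb E\sum_{i\in S\setminus\mathrm{top}(\ell)}\|D_{S,i}f\|^2\le\gamma^2\|f\|^2 .\tag{6}$$
For fixed $i$ and $\sigma$, different spaces $\mathcal I_\ell$ have orthogonal images. So (6) holds for all $f\in\mathcal I$.

Let $Z$ be multiplication by the vector $|\psi\rangle-|0\rangle$. Then $\|Z\|=\sqrt2$, and (6) gives $\|[\tilde\Gamma,Z]\|\le2\gamma/\sqrt n$. On the joint space the oracle is $I-ZZ^\dagger$. Therefore
$$\|[\tilde\Gamma,O]\|\le4\sqrt2\,\gamma/\sqrt n\le6\gamma/\sqrt n .\tag{7}$$
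The same bound holds for a controlled query.

*Step 5: the endpoints.* We may assume that the algorithm is unitary. The spectrum of an adversary matrix is symmetric about zero, so $\Gamma_\emptyset$ has a unit eigenvector $\xi$ with eigenvalue $W$. Start the input register in $\xi\in\mathcal I_{(0,\dots,0)}$. This corresponds to drawing $y$ with probability $|\xi_y|^2$ and then drawing $u_i\sim\mu_{y_i}$. We track the expectation of $\tilde\Gamma$.

By Lemma 4, its initial value is at least $W-2\sqrt{n\theta_0}=W-0.002$. This is at least $0.99W$, because $W\ge1/\sqrt8$ by Lemma 7.

At the end, split the state into the parts with correct and incorrect output. The operator $\tilde\Gamma$ flips $g(y)$ and leaves the output unchanged, so it exchanges these two subspaces. If $e\le2/5$ is the error probability, the final value is at most $2W\sqrt{e(1-e)}\le0.98W$.

Gates other than queries commute with $\tilde\Gamma$. By (7), the number of queries is at least $0.01W\sqrt n/(6\gamma)=L\sqrt n\,W/3600$. ∎

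### C. Proof of the main theorems

*Proof of Theorem 1.* Let $\mu_b$ be the law of $k^{-1/2}\sum_j|j,a_j\rangle$, where $a$ is a uniform $k$-bit string of parity $b$. Each coordinate of this vector depends on one bit of $a$, and any $k-1$ bits are uniform. So the moments agree up to degree $k-1$. Theorem 4 with $L=\lfloor k/2\rfloor-1\ge2L_0$ gives $Q_{\rm pr}(G)=\Omega(k\sqrt n\,\mathrm{Del}(g))$.

For lists, draw $N$ independent uniform triples of $x$. By the Chernoff bound, the promise on multiplicities fails with probability at most $nk\,e^{-N/(8nk)}\le1/15$. A list algorithm therefore errs with probability at most $2/5$.

We simulate this random list in the manner of recording oracles [26, 27]. Keep $N$ cells, each initialized to $|0\rangle$. To query a position, swap its cell into a fixed register, apply $O$, add its content to the answer register, apply $O^\dagger$, and swap back. After conjugation by $O^{\otimes N}$, each cell starts in $|\psi_x\rangle$ and is only read in the computational basis. The simulation is thus exact, and it uses two oracle calls per list query. Theorem 4 gives $Q_{\rm list}(G)=\Omega(k\sqrt n\,\mathrm{Del}(g))$.

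By Lemma 5, both complexities are $O(\sqrt{nk}\,Q_{\rm wild}(G))$. By Theorem 3, this is $O(k\sqrt n\,\mathrm{Del}(g))$. All three quantities therefore have this order. The last two steps hold for every $k$ and $h$. ∎

*Proof of Theorem 2.* The general bounds follow from Lemmas 1, 4 and 7. Lemma 6 gives the symmetric case, and Appendix A gives the example. ∎

## V. Discussion

For Hamming-weight oracles with the parity encoding and $k\ge k_0(n)$, the effective number of calls to the inner routine is $\Theta(\mathrm{Del}(g))$. This number is not determined by $Q(g)$. Nesting can be optimal when the calls must be made in sequence, whereas for counting and search the outer cost falls to its square root. In particular, by Corollary 1, Hamming-weight oracles with polylogarithmic rows cannot establish $\tilde\Omega(\sqrt n/\epsilon)$ for entropy when $\epsilon$ is polynomially small in $n$.

Our lower bounds also apply to algorithms that must handle arbitrary probability oracles. Our upper bounds use the known form of $|\psi_x\rangle$ and count only queries, so we do not claim them for arbitrary oracles or for gate counts. Several questions remain.

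- What replaces $\mathrm{Del}(g)$ when only the row label is visible and the rest of the state is unknown garbage?
- Does the lower bound for lists hold when every triple occurs exactly once, as in the shuffled functions of [14]?
- What is $\mathrm{Del}(g)$ for AND–OR trees, or for transitive functions in general?

## Appendix

### A. Pointer chasing

Fix $d\ge2$, let $r=d^2$, and let $M$ be a power of two with $256d^4\le M<512d^4$. The input consists of tables $F_1,\dots,F_d$ mapping $\{0,1\}^{\log_2M}$ to itself. Each table entry is written as its $M$-bit Hadamard codeword, so $n=dM^2=\Theta(d^9)$. Put $a_0=0$ and $a_s=F_s(a_{s-1})$, and let $g$ be the first bit of $a_d$. The Bernstein–Vazirani algorithm reads an entry with one query, so $Q(g)\le d$.

A standard hybrid argument shows that $d-1$ rounds of $r$ parallel queries do not suffice. Draw uniform background tables and independent uniform $a_1,\dots,a_d$. Form the input by overwriting entry $a_{s-1}$ of table $s$ with $a_s$, for every $s$. In a comparison run, answer round $t$ with only the first $t$ tables overwritten.

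Before round $t$, the comparison state is independent of $a_t,\dots,a_d$. The true and comparison oracles differ only in the entries $a_{s-1}$ of tables $s>t$. Each of the $r$ queries meets such an entry with probability at most $1/M$. One round therefore adds at most $2\sqrt{r/M}$ to the expected distance between the two states. The final expected distance is at most $2d\sqrt{r/M}\le1/8$.

The final comparison state is independent of $a_d$, so the true algorithm succeeds with probability at most $5/8<2/3$. Hence $Q(g)=d$ and $\mathrm{Adv}_r(g)=\Omega(d)$. Lemmas 4 and 7 give $\mathrm{Del}(g)=\Theta(d)$. ∎

### B. Proof of Corollary 1

We use natural logarithms. Let $\pi_v$ be the fraction of rows of weight $v$. Put $\phi(v)=\frac vk\ln\frac{nk}v$, with $\phi(0)=0$. Then
$$H(q)=\sum_{v=1}^k\pi_v\phi(v)-s\ln s,\qquad s=1-\sum_v\pi_v\frac vk .$$

*Upper bound.* Errors of size $\delta$ in the $\pi_v$, with $s$ clipped to $[0,1]$, change this expression by $O(k\delta\log(nk/\delta))$. So $\delta=\tilde\Theta(\epsilon/k)$ suffices.

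Distinguishing $\pi_v\le\lambda$ from $\pi_v\ge\lambda+\delta$ is a composition with $h(a)=\mathbf 1[|a|=v]$ and a symmetric $g$. Amplitude estimation gives $Q(g)=O(1/\delta)$, so by Theorems 1 and 2 this test costs $O(k\sqrt{n/\delta})$ queries. Binary search with majority voting estimates $\pi_v$ within $O(\delta)$, since either answer is acceptable inside the gap. Summing over the $k$ values of $v$ gives $\tilde O(k^{5/2}\sqrt{n/\epsilon})$.

*Lower bound.* Let $k=k_0(n)$, and draw row $i$ uniformly among the strings of parity $y_i$. Let $\eta$ be the absolute difference between the means of $\phi(|a|)$ on even and odd rows. By the mean value theorem for finite differences, there is $\zeta\in(0,k)$ with
$$\eta=2^{1-k}\Big|\sum_v(-1)^v\binom kv\phi(v)\Big|=2^{1-k}\frac{(k-2)!}{k\,\zeta^{k-1}}\ge\frac{(2e)^{-k}}{k^2}\ge\frac1{\mathrm{polylog}\,n}.$$

The rows are independent, $\phi=O(\log n)$, and $\mathbb E\,s=1/2$ for every $y$. By Chebyshev's inequality, with probability at least $14/15$ the entropy lies within $O(\log n/\sqrt n)\le\epsilon$ of a fixed affine function of $|y|$ with slope $\pm\eta/n$.

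An estimator with error $\epsilon$ and success probability $2/3$ therefore distinguishes the weights $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+\lceil5\epsilon n/\eta\rceil$ with probability at least $3/5$. For large $n$ the second weight is below $n$. By fact 3, this outer function has adversary bound $\Omega(\eta/\epsilon)$. Theorem 4 and Lemma 7 give $\Omega(\sqrt{n\eta/\epsilon})=\tilde\Omega(\sqrt{n/\epsilon})$ queries. ∎

### C. The threshold on the row length

The order of $k_0(n)$ in Theorem 1 cannot be lowered. Let $g$ distinguish $0^n$ from $1^n$, so that it suffices to read any one row. Suppose $k\le\frac12\log_2\log_2n$.

As in multicollision search [18], stage $j=1,\dots,k$ learns bit $j$ of
$$r_j=\big\lceil n^{(2^{k-j}-1)/(2^k-1)}\big\rceil$$
of the $r_{j-1}$ rows kept so far, and keeps only those rows. Here $r_0=n$ and $r_k=1$. For large $n$ we have $r_j\le r_{j-1}/2$, so exact amplitude amplification finds each new bit with $O(\sqrt{nk/r_{j-1}})$ queries. The total is
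$$O\big(k^{3/2}n^{1/2-1/(2^{k+1}-2)}\big)=o(\sqrt n),$$
whereas $k\sqrt n\,\mathrm{Del}(g)=\Omega(\sqrt n)$. ∎

## References

[1] M. Shin and K. Jeong, "Near optimal quantum algorithm for estimating Shannon entropy," arXiv:2509.07452.

[2] A. Gilyén and T. Li, "Distributional property testing in a quantum world," arXiv:1902.00814.

[3] K. Chen, M. Gao, T. Li, Q. Wang, and X. Wang, "Quantum multi-level estimation of functionals of discrete distributions," arXiv:2605.03685.

[4] J. Huang, C. Li, L.-F. Zhang, Y. Wu, and Y. Zhang, "Breaking the multiplicative overhead in quantum entropy estimation," arXiv:2609.40179.

[5] P. Høyer, T. Lee, and R. Špalek, "Negative weights make adversaries stronger," STOC 2007.

[6] B. W. Reichardt, "Reflections for quantum query algorithms," SODA 2011; T. Lee, R. Mittal, B. W. Reichardt, R. Špalek, and M. Szegedy, "Quantum query complexity of state conversion," FOCS 2011.

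[7] A. Ambainis and A. Montanaro, "Quantum algorithms for search with wildcards and combinatorial group testing," Quantum Inf. Comput. **14**, 439 (2014).

[8] E. Tang, J. Wright, and M. Zhandry, "Conjugate queries can help," arXiv:2510.07622.

[9] K. Chen, Q. Wang, and Z. Zhang, "A list of complexity bounds for property testing by quantum sample-to-query lifting," arXiv:2512.01971.

[10] M. Bun and J. Thaler, "A nearly optimal lower bound on the approximate degree of AC⁰," FOCS 2017.

[11] M. Bun, R. Kothari, and J. Thaler, "The polynomial method strikes back: Tight quantum query bounds via dual polynomials," STOC 2018.

[12] C. Kayal, F. Magniez, S. Sen, and D. Szabó, "Quantum query lower bounds from classical moment matching," arXiv:2611.05117.

[13] J. Bao, M. Gao, and P. Yao, "Optimal quantum junta testing," arXiv:2609.37926.

[14] A. S. Gilani, D. Wang, P. Wu, and X. Zhou, "Quantum algorithms on edge lists: Hiding, shuffling, and cycle finding," arXiv:2412.17786.

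[15] A. Belovs and R. Špalek, "Adversary lower bound for the k-sum problem," ITCS 2013.

[16] A. Belovs and A. Rosmanis, "On the power of non-adaptive learning graphs," Comput. Complex. **23**, 323 (2014).

[17] A. Belovs, "Learning-graph-based quantum algorithm for k-distinctness," FOCS 2012.

[18] Q. Liu and M. Zhandry, "On finding quantum multi-collisions," EUROCRYPT 2019.

[19] A. Belovs, "Tight quantum lower bound for k-distinctness," preprint (2026).

[20] A. Cornelissen, N. S. Mande, S. Patro, N. Raja, and S. Sanyal, "Quantum search with generalized wildcards," arXiv:2511.04669.

[21] S. Jeffery, F. Magniez, and R. de Wolf, "Optimal parallel quantum query algorithms," Algorithmica **79**, 509 (2017).

[22] A. Ambainis, "Quantum lower bounds by quantum arguments," J. Comput. Syst. Sci. **64**, 750 (2002).

[23] A. Belovs, "Quantum algorithms for classical probability distributions," arXiv:1904.02192.

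[24] A. Belovs, "Variations on quantum adversary," arXiv:1504.06943.

[25] R. Bhatia, C. Davis, and A. McIntosh, "Perturbation of spectral subspaces and solution of linear operator equations," Linear Algebra Appl. **52/53**, 45 (1983).

[26] M. Zhandry, "How to record quantum queries, and applications to quantum indifferentiability," CRYPTO 2019.

[27] Y. Hamoudi and F. Magniez, "Quantum time–space tradeoff for finding multiple collision pairs," ACM Trans. Comput. Theory **15** (2023).
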